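\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hs}{\widehat{s}}

\title{Sharp Batch Sizes for Newton-Step Targeting\\ in Local Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local Bayesian optimization can take Newton steps once its surrogate has learned the gradient and Hessian at the iterate. Tang, Kudva, and Paulson showed that their NeST acquisition, the posterior variance of these derivatives, can be made arbitrarily small with $d^2+d+1$ noiseless evaluations or an unspecified number of noisy ones. We replace these sufficient conditions with matching upper and lower bounds. Without noise, the exact threshold is $(d+1)(d+2)/2$, and the smallest stencil reaching $O(h^{2p})$ at radius $h$ has exactly $p\,d(d+1)/2+1$ points for every $p\ge2$. At noise level $\sigma\to0$, every batch of $b$ points leaves variance at least of order $\sigma^{2b/(b+d^2+d)}$. For smooth kernels this is attained at each $b=p\,d(d+1)/2$, $p\ge2$, once the iterate has been evaluated. At fixed noise, we determine the optimal value for the squared exponential kernel on a ball, up to constants independent of $b$ and $d$, and show that greedy selection attains it. Finally, one greedy evaluation per iteration drives the acquisition to zero along any sequence of iterates.
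\end{abstract}

\section{INTRODUCTION}

Bayesian optimization (BO) uses a Gaussian process (GP) surrogate to decide where to evaluate an expensive function \citep{garnett}. In high dimensions a globally accurate surrogate is out of reach, so local methods spend their evaluations on learning derivatives at the current iterate \citep{muller,wu}. NeST-BO \citep{tang} is a second-order method of this kind. It chooses each batch to reduce the posterior variance of the gradient and Hessian, and then follows the predicted Newton step.

Its main guarantee is the \emph{vanishing power-function condition} (VPC), which says that a large enough batch makes this variance arbitrarily small \citep[Theorem~2]{tang}. The proof uses a centered stencil of $d^2+d+1$ points, replicated when there is noise. It does not say whether so many points are needed, and it gives no rate under noise. It also does not cover the implemented algorithm, which selects only $d$ points per iteration and does so greedily.

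This work addresses all three issues. With $n=d(d+1)/2$, the contributions are:
\begin{itemize}
\item \textbf{Exact noiseless batch sizes.} VPC holds if and only if $n+d+1$ points are available. A stencil of accuracy order $p\ge2$ needs exactly $pn+1$ points (Theorem~\ref{thm:exact}).
\item \textbf{A small-noise lower bound for all designs.} It identifies, for every $p\ge2$, the least batch size that achieves variance $O(\sigma^{2p/(p+2)})$ at an evaluated iterate (Theorem~\ref{thm:small}).
\item \textbf{The sharp large-batch rate, uniformly in dimension.} For the squared exponential (SE) kernel the bounds match, including logarithmic factors, and greedy selection attains them (Theorem~\ref{thm:large}).
\item \textbf{VPC with batch size one.} Along a run, the variance at the iterate tends to zero under greedy selection, with or without noise (Theorem~\ref{thm:run}).
\end{itemize}

\section{RELATED WORK}

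\paragraph{Derivative uncertainty in local BO.}
For the gradient alone, \citet{wu} showed that $d+1$ noiseless points suffice, and obtained variance $O(\sigma d^{3/2}b^{-1/2})$ from $b$ noisy ones for the SE and Mat\'ern-$5/2$ kernels. For the SE kernel, \citet{vonrohr} improved this to $\sigma^2d^2/b$ times a factor of order $(\log b/\log\log b)^4$, using Chebyshev--Lobatto nodes. Their lower bound has order $1/b$. Both upper bounds concern jointly optimized batches. Theorem~\ref{thm:large} also uses polynomials of growing degree, but it includes the Hessian, leaves no logarithmic gap, and applies to greedy batches.

\paragraph{Finite-difference Hessians.}
That $(d+1)(d+2)/2$ values give a first-order accurate Hessian is classical \citep{conn}. \citet{hare} give first- and second-order formulas, and \citet{berahas} give error bounds for inexact values. The sufficiency half of Theorem~\ref{thm:exact}(a) is this classical fact transferred to GPs. \citet{davydov} show that polynomial exactness governs the convergence order of a rescaled stencil, and we use that principle. We have not found the exact count $pn+1$, or the lower bound of Theorem~\ref{thm:small}, in earlier work.

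\paragraph{Greedy design.}
Our one-step estimate (Lemma~\ref{lem:greedy}) adapts the argument of \citet{barron} for greedy approximation. \citet{mussmann} proves an approximation ratio for the risk of greedy design in Bayesian linear regression. \citet{bect} prove consistency of sequential GP design by showing that vanishing one-step gains force vanishing uncertainty. Theorem~\ref{thm:run} applies that idea to a target that moves at every iteration.

\section{PRELIMINARIES}

\subsection{Problem Setup}

Let $\X\subset\R^d$ be compact and convex with nonempty interior. The surrogate is $f\sim\mathcal{GP}(0,k)$ with a stationary kernel $k(x,x')=\varphi(x-x')$, and $\cH$ is its reproducing kernel Hilbert space on $\R^d$. Each evaluation carries independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$. Posterior covariances depend only on the evaluation sites, so we identify a dataset $\D$ with a finite list of points. Repetitions are allowed.

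\begin{assumption}[Regularity]\label{as:reg}
$\varphi\in C^4(\R^d)$.
\end{assumption}

\begin{assumption}[Nondegeneracy]\label{as:spec}
On some nonempty open set, the spectral measure of $k$ dominates a positive multiple of Lebesgue measure.
\end{assumption}

Both hold for the SE kernel and for Mat\'ern kernels with $\nu>2$, with any length-scales. Assumption~\ref{as:spec} is used only for lower bounds.

\subsection{The NeST Acquisition}

Let $\pi^g_\D(x)$ and $\pi^H_\D(x)$ be the traces of the posterior covariances of $\nabla f(x)$ and $\mathrm{vec}\,\nabla^2f(x)$. For a fixed scale factor $\hs>0$, the NeST acquisition and its optimal value are
\[
\Phi_\D(x)=\pi^g_\D(x)+\hs\,\pi^H_\D(x),\qquad
E_\sigma(b)=\inf_{Z\in\X^b}\Phi_{\D\cup Z}(x).
\]
Theorem~2 of \citet{tang} assumes that derivative evaluations up to order four are bounded on $\cH$, which amounts to $\varphi\in C^8$. At an interior iterate it gives $E_0(b)=0$ for $b\ge d^2+d+1$, through a stencil whose value is $O(h^4)$ at radius $h$. For $\sigma>0$ it gives $E_\sigma(b)\to0$ as $b\to\infty$.

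To allow for inexact acquisition optimization, fix $\tau\in(0,1]$. Given $\D$ and $x$, a point $z\in\X$ is \emph{$\tau$-greedy on} $\cU\subset\X$ if
\[
\Phi_\D(x)-\Phi_{\D\cup z}(x)\ \ge\ \tau\sup_{z'\in\cU}\big(\Phi_\D(x)-\Phi_{\D\cup z'}(x)\big).
\]
Throughout, $n=d(d+1)/2$, $p$ is a positive integer, and $B(x,r)$ is a closed Euclidean ball. The symbol $\asymp$ means equality up to positive constant factors.

\section{SHARP BATCH SIZES FOR NEWTON-STEP TARGETING}

\subsection{Noiseless Evaluations}

A \emph{stencil} is a fixed finite set $\cS\subset\R^d$, used at radius $h$ as the design $x+h\cS$. The following result is proved in Appendix~\ref{app:exact}.

\begin{theorem}[Exact noiseless batch sizes]\label{thm:exact}
Let Assumptions~\ref{as:reg}--\ref{as:spec} hold, let $\sigma=0$, and let $x$ be interior to $\X$.
\begin{enumerate}
\item[(a)] For every dataset $\D$,
\[
E_0(b)=0\quad\Longleftrightarrow\quad b\ \ge\ \frac{(d+1)(d+2)}2-\mathbf 1\{x\in\D\}.
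\]
\item[(b)] Let $p\ge2$ and $\varphi\in C^{2p+4}$. Some stencil with $pn+1$ points has $\Phi_{x+h\cS}(x)=O(h^{2p})$ as $h\to0$. Every stencil with at most $pn$ points has $\Phi_{x+h\cS}(x)\ge c\,h^{2p-2}$ for some $c>0$ and all small $h$.
\end{enumerate}
\end{theorem}

Part (a) asymptotically halves the batch size of \citet{tang}. It also covers the Mat\'ern-$5/2$ kernel, which their regularity condition excludes. Part (b) with $p=2$ shows that their $d^2+d+1$ points are exactly the minimum for the rate $h^4$. Each further factor of $h^2$ costs exactly $n$ more points.

\subsection{Small Noise and a Fixed Batch Size}

With noise the radius cannot shrink freely, and the order of a design determines the variance it can reach. A minimizer of the acquisition need not be a rescaled stencil, however. Its points may lie at several scales or become nearly degenerate as $\sigma\to0$. The next result covers all such designs (Appendix~\ref{app:small}).

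\begin{theorem}[Small-noise law]\label{thm:small}
Let Assumptions~\ref{as:reg}--\ref{as:spec} hold. Fix an interior point $x$ and the sites $\D$.
\begin{enumerate}
\item[(a)] For every $b\ge1$ there is $c>0$ such that
\[
E_\sigma(b)\ \ge\ c\,\sigma^{2b/(b+d^2+d)}\qquad\text{for all }0<\sigma\le1.
\]
\item[(b)] If $x\in\D$, $p\ge2$, and $\varphi\in C^{2p+4}$, then $E_\sigma(pn)\asymp\sigma^{2p/(p+2)}$ for $0<\sigma\le1$. Moreover,
\[
E_\sigma(b)=O\big(\sigma^{2p/(p+2)}\big)\text{ as }\sigma\to0\quad\Longleftrightarrow\quad b\ge pn.
\]
\end{enumerate}
\end{theorem}

For example, at an evaluated iterate, variance $O(\sigma)$ takes exactly $d^2+d$ new points. If $x\notin\D$, the least batch size in (b) is $pn$ or $pn+1$, since one point can be spent on $x$.

\subsection{Fixed Noise and Large Batches}

We next consider the SE kernel, which is the one used in the experiments of \citet{tang}. The proof is in Appendix~\ref{app:large}.

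\begin{theorem}[Sharp rate, attained greedily]\label{thm:large}
Let $k(x,x')=e^{-\|x-x'\|^2/2}$, $\X=B(x,R)$, $\sigma>0$, and $\D=\emptyset$. For $d\ge2$ and $b\ge d^2$, set
\[
L=\log\frac{eb}{d^2},\qquad \chi=1+\frac{L}{\log(dL)}.
\]
Let $Z$ consist of $b$ points chosen one after another, each $\tau$-greedy on $\X$. Then
\[
c\,\frac{d^4\chi^4}{b}\ \le\ E_\sigma(b)\ \le\ \Phi_Z(x)\ \le\ C\,\frac{d^4\chi^4}{b},
\]
where $c,C>0$ depend only on $R,\sigma,\hs,\tau$. The upper bound also holds starting from any dataset.
\end{theorem}

In fixed dimension the optimal value has order $b^{-1}(\log b/\log\log b)^4$. If $b$ is at most a fixed power of $d$, then $\chi$ is bounded and the value has order $d^4/b$. The logarithmic factor is therefore unavoidable in the limit, but absent for polynomial budgets.

\subsection{Constant Batch Sizes Along a Run}

By Theorem~\ref{thm:exact}, a single batch of $d$ points cannot make the acquisition arbitrarily small. NeST-BO keeps its earlier data, and this restores VPC along the run (Appendix~\ref{app:run}).

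\begin{theorem}[VPC for every batch size]\label{thm:run}
Let Assumption~\ref{as:reg} hold, and fix $\sigma\ge0$ and $\delta>0$. Let $x_0,x_1,\ldots$ be any points of $\X$. Suppose that $\D_{t+1}$ is obtained from $\D_t$ by adding a point that is $\tau$-greedy for $x_t$ on $\X\cap B(x_t,\delta)$, followed by any finite number of other points. Then
\[
\Phi_{\D_{t+1}}(x_t)\ \le\ \Phi_{\D_t}(x_t)\ \longrightarrow\ 0.
\]
\end{theorem}

Since the iterates are arbitrary, the theorem allows line searches, gradient fallbacks, and projection onto the boundary. For noiseless values of an objective in $\cH$, the errors of the predicted gradient and Hessian are $O(\sqrt\Phi)$ \citep[Lemmas~1--2]{tang}. In that case the Newton-step error tends to zero at any batch size, provided the inverse Hessians at the iterates stay bounded.

\section{CONCLUSIONS}

We have determined how many evaluations the NeST acquisition requires without noise, at small noise, and at fixed noise, and shown that greedy selection satisfies VPC along a run. All results keep the kernel and scale factor fixed. Two questions remain open. Theorem~\ref{thm:small} does not determine the exponent at batch sizes other than $2n,3n,\ldots$, and Theorem~\ref{thm:run} gives no rate.

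\begin{thebibliography}{99}
\bibitem[Bach and Perchet(2016)]{bach} F.~Bach and V.~Perchet. Highly-smooth zero-th order online optimization. \emph{COLT}, 2016.
\bibitem[Barron et al.(2008)]{barron} A.~Barron, A.~Cohen, W.~Dahmen, and R.~DeVore. Approximation and learning by greedy algorithms. \emph{Annals of Statistics}, 36, 2008.
\bibitem[Beckermann and Townsend(2017)]{beckermann} B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38, 2017.
\bibitem[Bect et al.(2019)]{bect} J.~Bect, F.~Bachoc, and D.~Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli}, 25, 2019.
\bibitem[Berahas et al.(2026)]{berahas} A.~S. Berahas, L.~Cao, and K.~Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.
\bibitem[Conn et al.(2009)]{conn} A.~R. Conn, K.~Scheinberg, and L.~N. Vicente. \emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.
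\bibitem[Davydov and Schaback(2016)]{davydov} O.~Davydov and R.~Schaback. Optimal stencils in Sobolev spaces. arXiv:1611.04750, 2016.
\bibitem[Garnett(2023)]{garnett} R.~Garnett. \emph{Bayesian Optimization}. Cambridge University Press, 2023.
\bibitem[Hare et al.(2023)]{hare} W.~Hare, G.~Jarry-Bolduc, and C.~Planiden. A matrix algebra approach to approximate Hessians. arXiv:2304.03222, 2023.
\bibitem[M\"uller et al.(2021)]{muller} S.~M\"uller, A.~von Rohr, and S.~Trimpe. Local policy search with Bayesian optimization. \emph{NeurIPS}, 2021.
\bibitem[Mussmann(2026)]{mussmann} S.~Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.
\bibitem[Rivlin(1990)]{rivlin} T.~J. Rivlin. \emph{Chebyshev Polynomials}, 2nd edition. Wiley, 1990.
\bibitem[Tang et al.(2025)]{tang} W.-T. Tang, A.~Kudva, and J.~A. Paulson. NeST-BO: Fast local Bayesian optimization via Newton-step targeting of gradient and Hessian information. arXiv:2510.05516, 2025.
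\bibitem[von Rohr et al.(2026)]{vonrohr} A.~von Rohr, C.~Vernade, and C.~Fiedler. A frequentist analysis of convergence and regret in local Bayesian optimization. arXiv:2612.31563, 2026.
\bibitem[Wu et al.(2023)]{wu} K.~Wu, K.~Kim, R.~Garnett, and J.~R. Gardner. The behavior and convergence of local Bayesian optimization. \emph{NeurIPS}, 2023.
\end{thebibliography}

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}\Large\bf Supplementary Material\end{center}

\section{AUXILIARY BOUNDS}

Except in Appendix~\ref{app:run}, we translate the iterate to $x=0$. Write
\[
T_xu=\big(\nabla u(x),\ \sqrt{\hs}\,\nabla^2u(x)\big),
\]
with the Frobenius norm on the matrix part. Then $\Phi_\D(x)$ is the trace of the posterior covariance of $T_xf$. For a polynomial $P$, $\|P\|$ is the Euclidean norm of its coefficients. We use the standard fact that $\varphi\in C^{2m}$ makes $x\mapsto f(x)$ a $C^m$ map into $L^2$, so that Taylor's theorem holds in mean square. Constants $c,C>0$ may change from line to line.

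The first lemma is standard. It turns linear rules into upper bounds and test functions into lower bounds.

\begin{lemma}\label{lem:dual}
Let $T$ be a finite vector of linear combinations of derivatives of order at most two at a point. Let $v$ be the trace of the posterior covariance of $Tf$ given sites $z_1,\ldots,z_m$. Then
\begin{equation}\label{eq:rule}
v=\min_{w_1,\ldots,w_m}\Big\{\E\Big\|Tf-\sum_jw_jf(z_j)\Big\|^2+\sigma^2\sum_j\|w_j\|^2\Big\},
\end{equation}
and every $u\in\cH$ satisfies
\begin{equation}\label{eq:test}
\|Tu\|^2\le v\Big(\|u\|_\cH^2+\sigma^{-2}\sum_ju(z_j)^2\Big).
\end{equation}
For $\sigma=0$, \eqref{eq:test} holds without the sum whenever $u$ vanishes at all the sites.
\end{lemma}

\begin{proof}
The posterior mean is the best linear predictor, which gives \eqref{eq:rule}. Take the optimal weights and let $\beta^2$ be the expectation in \eqref{eq:rule}. Each coordinate of $u\mapsto Tu-\sum_jw_ju(z_j)$ is a bounded functional on $\cH$ whose squared norm equals its prior variance. Hence
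\[
\|Tu\|\le\beta\|u\|_\cH+\Big(\sum_j\|w_j\|^2\Big)^{1/2}\Big(\sum_ju(z_j)^2\Big)^{1/2}.
\]
The Cauchy--Schwarz inequality gives \eqref{eq:test}.
\end{proof}

The second lemma lets us use polynomials as test functions in the presence of earlier data.

\begin{lemma}\label{lem:window}
Under Assumption~\ref{as:spec}, for each $\D$ there is a smooth function $\psi$ that vanishes on $\D\setminus\{0\}$ and has the following property. For every $m$ and every polynomial $P$ of degree at most $m$,
\[
\psi P\in\cH,\qquad \|\psi P\|_\cH\le C_m\|P\|,\qquad T_0(\psi P)=T_0P.
\]
\end{lemma}

\begin{proof}
The spectral measure $\mu$ is symmetric, so the open set in Assumption~\ref{as:spec} can be taken symmetric. Let $\zeta$ be a smooth even function with integral one and compact support in that set. Put $\psi_0(z)=\int e^{i\omega\cdot z}\zeta(\omega)\,d\omega$. Then $\psi_0P$ is the Fourier transform of a bounded function supported in $\operatorname{supp}\zeta$. By Cauchy--Schwarz, for all finite families of points $z_j$ and reals $a_j$,
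\[
\Big|\sum_ja_j(\psi_0P)(z_j)\Big|^2\le C_P\int\Big|\sum_ja_je^{i\omega\cdot z_j}\Big|^2d\mu(\omega)=C_P\sum_{j,l}a_ja_lk(z_j,z_l).
\]
This is the usual criterion for $\psi_0P\in\cH$.

Let $\psi_1(z)=\psi_0(z)\prod_{y\in\D\setminus\{0\}}\|z-y\|^2/\|y\|^2$, so that $\psi_1(0)=1$. Let $\psi$ be $\psi_1$ times the second-order Taylor polynomial of $1/\psi_1$ at $0$. Then $\psi=1+O(\|z\|^3)$, which gives $T_0(\psi P)=T_0P$. The norm bound holds because $P\mapsto\psi P$ is linear on a finite-dimensional space.
\end{proof}

\section{PROOF OF THE NOISELESS BATCH SIZES}\label{app:exact}

Call a stencil $\cS$ \emph{$p$-exact} if every polynomial $P$ of degree at most $p+1$ that vanishes on $\cS$ has $\nabla^2P(0)=0$. Equivalently, some linear rule on $\cS$ reproduces $\nabla^2P(0)$ for all polynomials of degree at most $p+1$. We construct small $p$-exact stencils (Lemma~\ref{lem:stencil}), show that they are the smallest (Lemma~\ref{lem:count}), and then prove the theorem.

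\subsection{Constructing and Counting Stencils}

Let $\cS_1=\{0\}\cup\{\pm e_i\}\cup\{e_i+e_j:i<j\}$, which has $n+d+1$ points. For $p\ge2$, put $t_i=1/i$ for $i<p$ and $t_p=-2/(p(p-1))$, so that $\sum_i1/t_i=0$. Define
\[
\mathcal V=\{e_i\}\cup\{e_i+e_j:i<j\},\qquad
\cS_p=\{0\}\cup\{t_iv:1\le i\le p,\ v\in\mathcal V\}.
\]
Then $|\cS_p|=pn+1$, and $\cS_2$ is the stencil of \citet{tang}.

\begin{lemma}\label{lem:stencil}
If $\varphi\in C^4$ and $\sigma=0$, then $\Phi_{h\cS_1}(0)\to0$ as $h\to0$. If $\varphi\in C^{2p+4}$, then
\[
\Phi_{h\cS_p}(0)\le C\big(h^{2p}+\sigma^2h^{-4}\big)\qquad(0<h\le1,\ \sigma\ge0).
\]
\end{lemma}

\begin{proof}
A quadratic that vanishes at $0$ and all $\pm e_i$ has only mixed terms. If it also vanishes at each $e_i+e_j$, it is zero.

Now let $p\ge2$, and let $P$ vanish on $\cS_p$ and have degree at most $p+1$. For $v\in\mathcal V$, $P(tv)$ is a constant multiple of $t\prod_i(1-t/t_i)$, whose $t^2$ coefficient is $-\sum_i1/t_i=0$. Thus $v^\top\nabla^2P(0)v=0$ for all $v\in\mathcal V$, so $\nabla^2P(0)=0$. If $\deg P\le p$, the multiple is zero, so also $\nabla P(0)=0$.

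For each $p\ge1$ we therefore have a Hessian rule on $\cS_p$ that is exact to degree $p+1$, and a gradient rule that is exact to degree $p$. On $h\cS_p$ their weights scale as $h^{-2}$ and $h^{-1}$. The corresponding Taylor remainders are $O(h^{p+2})$ and $O(h^{p+1})$ in $L^2$, and \eqref{eq:rule} gives the bound. If only $\varphi\in C^4$ and $p=1$, the remainders are $o(h^2)$ and $O(h^2)$, which gives the first claim.
\end{proof}

\begin{lemma}\label{lem:count}
For $p\ge2$, every $p$-exact stencil $\cS$ has at least $pn+1$ points.
\end{lemma}

\begin{proof}
\emph{Step (i): there are at least $pn$ nonzero points.}
Choose a linear form $\ell$ with no zero on $\cS\setminus\{0\}$. Consider the linear map that sends homogeneous quadratics $(q_0,\ldots,q_{p-1})$ to the restriction of $\sum_i\ell^iq_i$ to $\cS\setminus\{0\}$. Suppose a nonzero tuple is sent to zero, and let $q_j$ be its first nonzero entry. Then $\sum_{i\ge j}\ell^{i-j}q_i$ vanishes on $\cS$, has degree at most $p+1$, and has Hessian $\nabla^2q_j\ne0$ at the origin. This contradicts exactness. So the map is injective and $|\cS\setminus\{0\}|\ge pn$.

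It remains to rule out $|\cS|=pn$, in which case $0\notin\cS$.

\emph{Step (ii): the Hessian rules split along lines.}
Let $\cW$ be the space of weights $w\in\R^\cS$ with $\sum_zw_z\ell(z)^iq(z)=0$ for $1\le i\le p-1$ and all homogeneous quadratics $q$. By Step (i), $\dim\cW=pn-(p-1)n=n$.

By exactness, for each symmetric matrix $A$ there are weights $w^A$, linear in $A$, with
\[
\sum_zw^A_zP(z)=\langle A,\nabla^2P(0)\rangle\qquad(\deg P\le p+1).
\]
These lie in $\cW$ and satisfy $\sum_zw^A_zzz^\top=2A$. By dimension they fill $\cW$. Hence each $w\in\cW$ annihilates all homogeneous polynomials of degrees $0,1,3,\ldots,p+1$, and is determined by its moment matrix $\sum_zw_zzz^\top$.

If $w\in\cW$ and $\ell'$ is any linear form, then $w\ell'/\ell\in\cW$, because $\ell'\ell^{i-1}q$ is homogeneous of degree $i+2\in[3,p+1]$. So $\cW$ is closed under multiplication by polynomials in $z/\ell(z)$. Two points have the same value of $z/\ell(z)$ exactly when they lie on one line through the origin. On $\cS$, these polynomials therefore include the indicator of each such line. It follows that $\cW$ is the direct sum of its subspaces supported on single lines.

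Each summand has dimension at most one, since its moment matrices are multiples of one rank-one matrix. So $n$ different lines carry a nonzero element of $\cW$, and one of them contains at most $p$ points of $\cS$.

\emph{Step (iii): $p$ points on a line are too few.}
Write these points as $r_1v,\ldots,r_mv$, with $1\le m\le p$ and real $r_i\ne0$. Their weights satisfy $\sum_iw_ir_i^j=0$ for $j=0,1,3,\ldots,p+1$, and $\sum_iw_ir_i^2\ne0$. Apply the weights to
\[
\Omega(r)=\prod_i(1-r/r_i)=1-a_1r+a_2r^2-\cdots
\]
and to $r\,\Omega(r)$. Both vanish at the nodes and have degree at most $p+1$, so $a_2=0$ and $a_1=0$. Then $\sum_ir_i^{-2}=a_1^2-2a_2=0$, which is impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\emph{Part (a).} For sufficiency, use $h\cS_1$, leaving out the origin if it is already in $\D$. Extra sites cannot increase posterior variances, so Lemma~\ref{lem:stencil} gives $E_0(b)=0$.

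For necessity, suppose $b+\mathbf 1\{0\in\D\}<n+d+1$, and take any $Z\in\X^b$. By dimension, some polynomial $P$ of degree at most two with $\|P\|=1$ vanishes on $Z$, and also at $0$ if $0\in\D$. Let $\widetilde P(z)=\langle e_1,z\rangle P(z)$. Both $\psi P$ and $\psi\widetilde P$ vanish on $\D\cup Z$. By Lemmas~\ref{lem:dual} and~\ref{lem:window},
\[
C\,\Phi_{\D\cup Z}(0)\ \ge\ \|T_0P\|^2+\|T_0\widetilde P\|^2\ \ge\ \|\nabla P(0)\|^2+\hs\,\|\nabla^2P(0)\|_F^2+P(0)^2\ \ge\ c.
\]
The constants do not depend on $Z$, so $E_0(b)>0$.

\emph{Part (b).} The upper bound is Lemma~\ref{lem:stencil}. If $|\cS|\le pn$, Lemma~\ref{lem:count} gives a polynomial $P$ of degree at most $p+1$ that vanishes on $\cS$ and has $\nabla^2P(0)\ne0$. For $h\le1$, the function $\psi(z)h^{p+1}P(z/h)$ has bounded norm in $\cH$ and vanishes on $h\cS$. Its Hessian at $0$ is $h^{p-1}\nabla^2P(0)$, so \eqref{eq:test} gives $\Phi_{h\cS}(0)\ge ch^{2p-2}$. \qed

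\section{PROOF OF THE SMALL-NOISE LAW}\label{app:small}

Counting dimensions is no longer enough, because we need a test function whose norm is controlled uniformly over designs. We obtain one from a determinant inequality (Lemma~\ref{lem:det}). Its hypothesis is a low displacement rank, a structure known to control eigenvalues \citep{beckermann}. The proof combines the resulting interlacing with a log-convexity property.

\subsection{A Determinant Inequality}

\begin{lemma}\label{lem:det}
Let $K$ and $D$ be real $b\times b$ matrices of operator norm at most one, with $K\succeq0$ and $D$ diagonal. Suppose $K-DKD$ is positive semidefinite of rank at most $n$, and put $K_m=D^mKD^m$. Then, for $0<\sigma\le1$,
\[
\frac{\det(K_2+\sigma^2I)}{\det(K_3+\sigma^2I)}\ \le\ 2^b\,\sigma^{-2nb/(b+2n)}.
\]
\end{lemma}

\begin{proof}
Let $\eta_1(m)\ge\cdots\ge\eta_b(m)$ be the eigenvalues of $K_m$, and set $\eta_j(m)=0$ for $j>b$. Put $\Lambda=\log\sigma^{-2}$ and
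\[
\lambda_j(m)=-\log\max\{\eta_j(m),\sigma^2\}\in[0,\Lambda],\qquad S_r(m)=\sum_{j=1}^r\lambda_j(m).
\]
The numbers $\lambda_j(m)$ are nondecreasing in $j$ and equal $\Lambda$ for $j>b$. For $0\le r\le b$, define
\[
G_r(m)=S_{r+n}(m)-S_r(m+1),\qquad A_r(m)=S_r(m+1)-S_r(m).
\]

\emph{Step (i): $G_r(m)$ is nonnegative and nondecreasing in $r$.}
The matrix $K_m-K_{m+1}$ has rank at most $n$, so Weyl's inequality gives $\eta_{j+n}(m)\le\eta_j(m+1)$. Therefore
\[
G_{r+1}(m)-G_r(m)=\lambda_{r+n+1}(m)-\lambda_{r+1}(m+1)\ge0.
\]
Also $G_0(m)=S_n(m)\ge0$.

\emph{Step (ii): $A_r(m)$ is nonincreasing in $m$.}
In terms of exterior powers,
\[
\Pi_i(m):=\prod_{j\le i}\eta_j(m)=\sup_{\|\xi\|=1}\big\|(\wedge^iD)^m(\wedge^iK^{1/2})\xi\big\|^2.
\]
The matrix $N=\wedge^iD$ is diagonal, so $\|N^my\|^2\le\|N^{m-1}y\|\,\|N^{m+1}y\|$ by Cauchy--Schwarz. Thus $\Pi_i(m)^2\le\Pi_i(m-1)\Pi_i(m+1)$ for $m\ge1$. This inequality is preserved under taking maxima, so it also holds for
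\[
e^{-S_r(m)}=\max_{0\le i\le r}\sigma^{2(r-i)}\Pi_i(m).
\]
Hence $S_r(m)$ is concave in $m$, as claimed.

\emph{Step (iii): telescoping.}
Put $a=A_b(2)$, $G=G_b(2)=n\Lambda-a$, and $\Delta_r=S_r(2)-S_r(0)$. Since $S_{r+n}(m)-S_r(m)=G_r(m)+A_r(m)$, Steps (i) and (ii) give
\[
\Delta_{r+n}-\Delta_r=\big[G_r(2)-G_r(0)\big]+\big[A_r(2)-A_r(0)\big]\le G\qquad(0\le r\le b).
\]
For $0\le r<n$, monotonicity of $\lambda_j(2)$ in $j$ gives
\[
\Delta_r\le S_r(2)\le\frac rnS_n(2)=\frac rnG_0(2)\le\frac rnG.
\]
Writing $b=in+r$ with $0\le r<n$ and adding these bounds yields $\Delta_b\le(b/n)G$. On the other hand, $\Delta_b=A_b(0)+A_b(1)\ge2a$ by Step (ii). Thus $2a\le(b/n)(n\Lambda-a)$, that is,
\[
a\le\frac{nb}{b+2n}\,\Lambda.
\]
Finally, $e^{-S_b(m)}\le\det(K_m+\sigma^2I)\le2^be^{-S_b(m)}$, so the ratio of determinants is at most $2^be^a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}

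\emph{Part (a).} Fix $Z=(z_1,\ldots,z_b)\in\X^b$. No constant below depends on $Z$ or $\sigma$. Our test function will vanish at the origin, so batch points placed there contribute nothing to \eqref{eq:test}. We may thus assume that all $z_j\ne0$.

\emph{Step (i): a scalar coordinate.}
There is a unit vector $v$ with $|\langle v,z_j\rangle|\ge c\|z_j\|$ for all $j$, where $c=c(b,d)>0$. Indeed, for small enough $c$, a uniformly random $v$ violates each of these inequalities with probability less than $1/b$. Choose $R$ with $\X\subset B(0,R)$, and set $\ell(z)=\langle v,z\rangle/(2R)$ and $t_j=\ell(z_j)$. Then
\begin{equation}\label{eq:coord}
|t_j|\le\tfrac12,\qquad \|z_j\|\le C|t_j|.
\end{equation}
Identify the symmetric matrices isometrically with $\R^n$. Let $U$ be the $b\times n$ matrix with rows $U_j=z_jz_j^\top/(\sqrt{2b}\,\|z_j\|^2)$, and set
\[
D=\mathrm{diag}(t_j),\qquad K=\sum_{i\ge0}D^iUU^\top D^i.
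\]
Then $\tr K\le2/3$ and $K-DKD=UU^\top$, so Lemma~\ref{lem:det} applies.

\emph{Step (ii): a power series that is hard to detect.}
For a square-summable sequence $\xi=(\xi_0,\xi_1,\ldots)$ in $\R^n$, let $Q_\xi(t)=\sum_i\xi_it^i$ and
\[
\mathcal J(\xi)=\|\xi\|^2+\sigma^{-2}\sum_jt_j^4\langle U_j,Q_\xi(t_j)\rangle^2
=\|\xi\|^2+\sigma^{-2}\|B_0\xi_0+B_1\xi'\|^2.
\]
Here $\xi'=(\xi_i)_{i\ge1}$, $B_0=D^2U$, and $B_1\xi'=\sum_{i\ge1}D^{i+2}U\xi_i$. We have $B_1B_1^*=K_3$ and $B_0B_0^\top+K_3=K_2$. Minimizing over $\xi'$ is a ridge regression, with value
\[
\min_{\xi'}\mathcal J(\xi)=\xi_0^\top M\xi_0,\qquad M=I_n+B_0^\top(K_3+\sigma^2I)^{-1}B_0.
\]
By the matrix determinant lemma, $\det M$ is the ratio in Lemma~\ref{lem:det}. The least eigenvalue of $M$ is at most $(\det M)^{1/n}$. So there is $\xi$ with
\[
\|\xi_0\|=1,\qquad \mathcal J(\xi)\le2^{b/n}\sigma^{-2b/(b+2n)}.
\]

\emph{Step (iii): the test function.}
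Let $Q$ be the polynomial of least degree that interpolates $Q_\xi$ at the distinct numbers among $0,t_1,\ldots,t_b$. Then $\deg Q\le b$. On $[-\frac12,\frac12]$, the derivatives of $Q_\xi$ up to order $b$ are bounded by $C\|\xi\|$, and hence so are its divided differences up to that order. Newton's interpolation formula gives $\|Q\|\le C\|\xi\|$, however close the nodes are.

Regard $Q$ as taking values in the symmetric matrices, and put
\[
u(z)=\psi(z)\,z^\top Q(\ell(z))\,z.
\]
By Lemma~\ref{lem:window}, $u$ vanishes on $\D$, $\|u\|_\cH\le C\|\xi\|$, and $\nabla^2u(0)=2\xi_0$. Since $\psi$ is bounded on $\X$, \eqref{eq:coord} gives $|u(z_j)|\le Ct_j^2|\langle U_j,Q_\xi(t_j)\rangle|$. Now \eqref{eq:test} yields
\[
4\hs\ \le\ C\,\Phi_{\D\cup Z}(0)\,\mathcal J(\xi)\ \le\ C\,\Phi_{\D\cup Z}(0)\,\sigma^{-2b/(b+2n)}.
\]
Since $2n=d^2+d$, this proves (a).

\emph{Part (b).} Fix $h_0\in(0,1]$ with $h_0\cS_p\subset\X$, and take $h=h_0\sigma^{1/(p+2)}$. Since $0\in\D$, the design $h\cS_p$ needs $pn$ new points. Lemma~\ref{lem:stencil} gives $E_\sigma(b)\le C\sigma^{2p/(p+2)}$ for $b\ge pn$. The exponent in (a) equals $2p/(p+2)$ at $b=pn$ and is strictly smaller for $b<pn$. Both claims follow. \qed

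\section{PROOFS FOR GREEDY SELECTION}

Theorems~\ref{thm:large} and~\ref{thm:run} share one estimate: if an accurate linear rule has small total weight, then some single evaluation makes substantial progress. We prove it first and then supply the rules that each theorem needs.

\subsection{One-Step Progress}

\begin{lemma}\label{lem:greedy}
Let $w$ be a vector-valued measure on $\cU$ with total variation at most $W$, such that $\E\|T_xf-\int f\,dw\|^2\le\beta^2$. Put $\kappa=\varphi(0)+\sigma^2$. If $\Phi=\Phi_\D(x)>4\beta^2$, then adding a point that is $\tau$-greedy on $\cU$ lowers $\Phi$ by at least $\tau\Phi^2/(4\kappa W^2)$. After $b$ successive $\tau$-greedy points, starting from any dataset, the acquisition is at most
\begin{equation}\label{eq:greedy}
\max\Big\{4\beta^2,\ \frac{4\kappa W^2}{\tau b}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Cov_\D$ denote posterior covariance, and put $\gamma(z)=\Cov_\D(T_xf,f(z))$. An observation at $z$ has posterior variance at most $\kappa$, so adding $z$ lowers $\Phi$ by at least $\|\gamma(z)\|^2/\kappa$. Posterior variances are at most prior variances, so Cauchy--Schwarz gives
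\[
\Phi=\tr\Cov_\D\Big(T_xf,\ T_xf-\int f\,dw\Big)+\int\langle\gamma(z),dw(z)\rangle
\le\beta\sqrt\Phi+W\sup_\cU\|\gamma\|.
\]
If $\Phi>4\beta^2$, then $\sup_\cU\|\gamma\|\ge\Phi/(2W)$, which proves the first claim. If the acquisition still exceeds $4\beta^2$ after $b$ steps, then each step has increased $1/\Phi$ by at least $\tau/(4\kappa W^2)$. This gives \eqref{eq:greedy}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}\label{app:large}

Here constants depend only on $R,\sigma,\hs,\tau$. Both bounds use the expansion
\begin{equation}\label{eq:se}
k(z,z')=e^{-\|z\|^2/2}\,e^{-\|z'\|^2/2}\sum_{m\ge0}\frac{\langle z,z'\rangle^m}{m!}.
\end{equation}

\paragraph{Upper bound.}
We combine a spherical average with radial extrapolation, as is common in zeroth-order optimization of smooth functions \citep{bach}. By \eqref{eq:se},
\[
F(z):=e^{\|z\|^2/2}f(z)=\sum_{m\ge0}F_m(z),
\]
where the $F_m$ are independent centered homogeneous Gaussian polynomials with covariances $\langle z,z'\rangle^m/m!$. In particular, $\nabla f(0)=\nabla F_1$ and $\nabla^2f(0)=\nabla^2F_2-F_0I$.

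Let $\theta$ be uniform on the unit sphere, and put $M(\theta)=d(d+2)\theta\theta^\top-dI$. For symmetric $A$, we have $\E\theta\theta^\top=I/d$ and $\E[(\theta^\top A\theta)\theta\theta^\top]=(2A+(\tr A)I)/(d(d+2))$. Therefore
\[
\E M(\theta)=2I,\qquad \E\big[\tfrac12(\theta^\top A\theta)M(\theta)\big]=A,\qquad \|M(\theta)\|_F^2=d^3(d+3)\le4d^4.
\]
For $t\ge0$, define
\[
V(t)=\E_\theta\Big[F(\sqrt t\,\theta)\,\big(d\sqrt t\,\theta,\ \sqrt{\hs}\,M(\theta)\big)\Big].
\]
By parity, $V(t)=\sum_{i\ge0}V_it^i$, where
\[
V_i=\E_\theta\big(dF_{2i-1}(\theta)\theta,\ \sqrt{\hs}\,F_{2i}(\theta)M(\theta)\big),\qquad F_{-1}=0.
\]
The $V_i$ are independent, and the identities above give $T_0f=V_1-V_0/2$. For an independent copy $\theta'$, we have $\E\langle\theta,\theta'\rangle^{2i}\le(2i-1)!!/d^i$. Hence, for $i\ge1$,
\[
\E\|V_i\|^2\le\Big(\frac{d^2}{(2i-1)!}+\frac{4\hs d^4}{(2i)!}\Big)\frac{(2i-1)!!}{d^i}\le\frac{Cd^4}{d^i\,i!}.
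\]

Let $\rho=\min\{R^2,1\}$ and let $J\ge1$ be an integer. Markov's inequality \citep{rivlin} states that $|P'(0)|\le(2J^2/\rho)\max_{[0,\rho]}|P|$ when $\deg P\le J$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,\rho]$, of total variation at most $3J^2/\rho$, with $\int P\,d\nu=P'(0)-P(0)/2$ for all such $P$.

The rule $\int V\,d\nu$ is an integral of $f$ against a vector-valued measure on $\X$. Its error is $\sum_{i>J}V_i\int t^i\,d\nu$. So Lemma~\ref{lem:greedy} applies with
\[
W\le Cd^2J^2,\qquad \beta^2\le\frac{Cd^4J^4}{d^JJ!}.
\]
Take $J=J_0+2$ with $J_0=\lceil4L/\log(dL)\rceil$, so that $J\le4\chi$. Since $dJ_0\ge\sqrt{dL}$ and $J_0!\ge J_0^{J_0/2}$,
\[
d^JJ!\ \ge\ d^2(dJ_0)^{J_0/2}\ \ge\ d^2(dL)^{J_0/4}\ \ge\ d^2e^L\ \ge\ b.
\]
Both terms in \eqref{eq:greedy} are then at most $Cd^4\chi^4/b$.

\paragraph{Lower bound.}
We choose a new integer $J\ge1$ below. Let $\mathsf T_J$ be the Chebyshev polynomial of degree $J$, and put
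\[
\phi(t)=\frac{R^2}{4J^2}\big(1-\mathsf T_J(1-2t/R^2)\big)=\sum_{i=1}^J\phi_it^i.
\]
Then $0\le\phi\le R^2/(2J^2)$ on $[0,R^2]$. The formula $\mathsf T_J^{(i)}(1)=\prod_{j=0}^{i-1}(J^2-j^2)/(2j+1)$ \citep{rivlin} gives
\[
\phi_1=\tfrac12,\qquad |\phi_i|\le\frac{(4J^2/R^2)^{i-1}}{(2i)!}.
\]
For an orthonormal basis $A_1,\ldots,A_n$ of the symmetric matrices, define
\[
u_l(z)=e^{-\|z\|^2/2}\,(z^\top A_lz)\sum_{i=1}^J\phi_i\|z\|^{2i-2}.
\]
Then $\nabla^2u_l(0)=A_l$. Since $\sum_l(z^\top A_lz)^2=\|z\|^4$, we have $\sum_lu_l(z)^2\le R^4/(4J^4)$ on $\X$.

By \eqref{eq:se}, for any tensor $Y$ of order $m$, the function $e^{-\|z\|^2/2}\langle Y,z^{\otimes m}\rangle$ has norm at most $\sqrt{m!}\,\|Y\|_F$ in $\cH$. Apply this to $Y=A_l\otimes I^{\otimes(i-1)}$, whose norm is $d^{(i-1)/2}$. We obtain
\[
\|u_l\|_\cH\le\sum_{i=1}^J\big(4J^2\sqrt d/R^2\big)^{i-1}\le\Gamma:=\big(1+4J^2\sqrt d/R^2\big)^{J-1}.
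\]
Now take any $Z\in\X^b$. Apply \eqref{eq:test} to each functional $u\mapsto\langle A_l,\nabla^2u(0)\rangle$ with test function $u_l$. Summing over $l$ and using the inequality between the harmonic and arithmetic means gives
\begin{equation}\label{eq:hm}
\pi^H_Z(0)\ \ge\ \sum_{l=1}^n\frac1{\Gamma^2+\sigma^{-2}\sum_ju_l(z_j)^2}\ \ge\ \frac{n^2}{n\Gamma^2+bR^4/(4\sigma^2J^4)}.
\end{equation}
There is $c_0=c_0(R)\ge3$ such that $J^4\Gamma^2\le(dJ)^{c_0(J-1)}$ for all $J\ge1$ and $d\ge2$. Take
\[
J=1+\Big\lfloor\frac{L}{c_0\log(dL)}\Big\rfloor\ \ge\ \frac{\chi}{2c_0}.
\]
Either $J=1\le L$, or $J\le2L/(c_0\log2)\le L$. In both cases $J^4\Gamma^2\le(dL)^{c_0(J-1)}\le e^L=eb/d^2$. Since $d^2/2\le n\le d^2$, the last denominator in \eqref{eq:hm} is at most $Cb/J^4$. Hence $\Phi_Z(0)\ge\hs\,\pi^H_Z(0)\ge c\,d^4\chi^4/b$. \qed

\subsection{Proof of Theorem~\ref{thm:run}}\label{app:run}

\emph{Step (i): the gains tend to zero.}
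The number $\sqrt{\Phi_\D(x)}$ is the $L^2$ distance from $T_xf$ to a subspace that depends only on $\D$. Therefore
\[
\big|\sqrt{\Phi_\D(x)}-\sqrt{\Phi_\D(x')}\big|\le\|T_xf-T_{x'}f\|_{L^2}.
\]
By Assumption~\ref{as:reg}, $x\mapsto T_xf$ is uniformly continuous in $L^2$. So the functions $\sqrt{\Phi_{\D_t}}$ form a bounded, nonincreasing, equicontinuous sequence on the compact set $\X$, and they converge uniformly. In particular,
\begin{equation}\label{eq:gain}
\Phi_{\D_t}(x_t)-\Phi_{\D_{t+1}}(x_t)\to0.
\end{equation}

\emph{Step (ii): a large acquisition value forces a gain.}
Fix $\beta>0$. Choose $0<r\le\delta/2$ such that $\|T_xf-T_{x'}f\|_{L^2}\le\beta/2$ whenever $\|x-x'\|\le r$. The interior of $\X$ is dense in $\X$, so finitely many balls of radius $r$ with interior centers cover $\X$. At each center $x'$, Lemma~\ref{lem:stencil} gives a finite rule in $\X\cap B(x',r)$ that approximates $T_{x'}f$ within $\beta/2$ in $L^2$. Let $W$ bound the total variations of these finitely many rules.

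Every $x\in\X$ then has a rule in $\X\cap B(x,\delta)$ with error at most $\beta$ and total variation at most $W$. By Lemma~\ref{lem:greedy}, whenever $\Phi_{\D_t}(x_t)>4\beta^2$, the gain in \eqref{eq:gain} is at least $4\tau\beta^4/(\kappa W^2)$. This can happen only finitely often. Thus $\limsup_t\Phi_{\D_t}(x_t)\le4\beta^2$, and $\beta$ was arbitrary. \qed

\end{document}
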